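\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Online Recalibration via Defensive Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online predictor can be accurate and still be poorly calibrated.
Okoroafor, Kleinberg and Sun showed that its forecasts can be recalibrated on a grid of width $1/m$, in time $O(\log m)$ per round, with calibration error $O(1/m+\sqrt{m/T})$ and average regret $O(1/m^2+\sqrt{m/T})$ under any Lipschitz proper scoring rule.
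We prove this theorem from two elementary lemmas by expanding one squared norm.
The proof needs no plane geometry, no duality and no online learning subroutine.
It also removes the factor $\sqrt m$ from the regret.
Changing the update of one scalar recovers the optimal rates of Hu, Tian and Yang.
\end{abstract}

\section{Introduction}

A forecaster of binary events is usually judged in two ways. Its loss under a proper scoring rule should be small, and its stated probabilities should agree with the observed frequencies. Online recalibration, introduced by \citet{KE}, asks us to modify a given stream of forecasts so that it gains the second property while giving up little of the first. \citet{OKS} obtained a fast algorithm for this task from Blackwell approachability, and \citet{HTY} built on their construction to reach optimal rates. In this paper we give a direct proof of the theorem of Okoroafor et al., including its running time, by the method known as defensive forecasting.

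\subsection{Motivation}

\paragraph{Two scales of error}
A grid of width $1/m$ is allowed to cost $O(1/m)$ in calibration but only $O(1/m^2)$ in regret. The approachability proofs carry both errors through a vector-valued game. They must show that every weighted combination of the two objectives can be met with the matching error, and they must then learn the weights online.

\paragraph{Paying for the grid separately}
Both tasks disappear if each outcome is compared with the \emph{mean} of the forecaster's distribution, instead of with the sampled grid point. The resulting residuals can be hedged exactly, with no discretization error. The grid is paid for afterwards. Calibration pays the mean absolute deviation of the distribution, which is $O(1/m)$. Regret pays a multiple of its variance, which is $O(1/m^2)$.

\subsection{Problem formulation}

Fix a scoring rule $S$. Round $t$ has three stages.
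\begin{enumerate}
\item The forecaster receives an oracle's prediction $q_t\in[0,1]$.
\item It chooses a distribution $w_t$ and draws its own prediction $p_t\sim w_t$.
\item It observes the outcome $y_t\in\{0,1\}$.
\end{enumerate}
An adversary chooses $q_t$ and $y_t$ with knowledge of all earlier rounds. The outcome may also depend on $w_t$, but not on the draw $p_t$. After $T$ rounds we measure two quantities.
\begin{itemize}
\item The $\ell_1$-calibration error is
$K_T=\frac1T\sum_p\bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\bigr|$.
\item The average regret is
$R_T=\frac1T\sum_{t\le T}\bigl(S(p_t,y_t)-S(q_t,y_t)\bigr)$.
\end{itemize}
In running times, an arithmetic operation, an evaluation of $S$ and a biased coin toss each cost one step.

\subsection{Our results}

Let $S$ be proper and $L$-Lipschitz. For every integer $m\ge1$ we give an algorithm that takes $O(\log m)$ time per round, does not need to know $T$, and satisfies
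\[
\E K_T\le \frac1{2m}+O\Bigl(\sqrt{m/T}\Bigr),
\qquad
\E R_T\le \frac{L}{2m^2}+O\Bigl(L/\sqrt T\Bigr).
\]
The precise statement, Theorem~\ref{thm:main}, contains the main theorem of \citet[Section~3.3]{OKS}. It also implies their approachability theorem and their tradeoff between calibration and regret. Its proof consists of Lemmas~\ref{lem:quad} and~\ref{lem:sign} and the calculation in Section~\ref{sec:proof}.

A variant lowers the term $O(L/\sqrt T)$ to $8L\ln(T+1)/T$. This reproves the $\ell_1$ upper bound of \citet{HTY}: calibration error $O(T^{-1/3})$ together with regret $O(T^{-2/3})$.

\subsection{Comparison to prior work}

\paragraph{Recalibration via approachability}
\citet{OKS} first describe the halfspaces containing their target set. They prove that each is approachable by studying tangent lines to a convex plane curve. They then dualize the distance to the target and apply online gradient descent, following \citet{ABH}. \citet{HTY} retain this geometric oracle, and add an imbalanced mirror descent that weighs the two objectives against each other. They also give a second route, through $\ell_2$ calibration, which uses exponential weights in every bin and a minimax oracle, and loses a logarithmic factor.

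Our algorithm is different from these, but it shares two things with that of Okoroafor et al. Lemma~\ref{lem:quad} is a short calculation from their appendix, and their oracle also finds two adjacent grid points by binary search. Appendix~\ref{app:halfspace} shows that their geometric lemma, which we do not need, follows from our two lemmas in one display.

\paragraph{Defensive forecasting and forecast hedging}
The tools we use are known. Bounding a squared norm by making its cross term nonpositive goes back to \citet{Blackwell}. Applying this to residuals multiplied by features is the defensive forecasting method of \citet{VTS}; \citet{PR} give a tutorial and \citet{Dwork} a randomized version. Mixing two adjacent forecasts is due to \citet{Foster}, and the rule in Lemma~\ref{lem:sign} is that of \citet[Section~1.2]{FH}. \citet{KF} obtain calibration by randomly rounding a deterministic forecast, which is the role of our mean $\mu_t$.

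\paragraph{Regret from residuals}
Using $S(p,1)-S(p,0)$ as a feature in order to control regret appears in the work of \citet{Vovk06} and in the loss outcome indistinguishability of \citet{Gopalan}; see also \citet[Sections~5 and~6]{PR}. The multiplicative update in our variant is modeled on the supermartingales of \citet{Vovk07}. Our contribution is to combine these ideas, centered at the mean forecast, into a proof of the recalibration theorem with its second-order grid error and logarithmic running time.

\section{Background}

\subsection{Calibration}

All predictions will lie in the grid $G=\{0,1/m,\dots,1\}$. We regard functions on $G$, including distributions, as vectors in $\R^{m+1}$. The \emph{mixed payoffs} of round $t$ are the vector $c_t$ and the number $r_t$ given by
\[
c_t(p)=w_t(p)(y_t-p),
\qquad
r_t=\E_{p\sim w_t}\bigl[S(p,y_t)-S(q_t,y_t)\bigr].
\]
Put
\[
\bar K_T=\frac1T\Bigl\|\sum_{t\le T}c_t\Bigr\|_1,
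\qquad
\bar R_T=\frac1T\sum_{t\le T}r_t .
\]
Replacing $w_t$ by the point mass at $p_t$ gives the \emph{sampled payoffs} $\hat c_t,\hat r_t$, and turns $\bar K_T,\bar R_T$ into $K_T,R_T$. The analysis of \citet{OKS} bounds the mixed payoffs. We treat both kinds.

\subsection{Proper Scoring Rules, Regret, and Recalibration}

Extend $S:[0,1]\times\{0,1\}\to\R$ to $[0,1]^2$ by $S(p,x)=(1-x)S(p,0)+xS(p,1)$. We assume that $S$ is \emph{proper}, meaning that $S(x,x)\le S(p,x)$ for all $p,x$. We also assume that $S(\cdot,0)$ and $S(\cdot,1)$ are $L$-Lipschitz, with $L>0$. As in \citet{OKS}, constants in $O(\cdot)$ may depend on $L$.

\begin{definition}[\citealp{OKS}]
The \emph{$(\ell_1,\varepsilon,\delta)$-recalibration rate} is
\[
\max\{0,\;K_T-\varepsilon/2,\;R_T-\delta/2\}.
\]
The \emph{mixed} rate is the same expression with $\bar K_T,\bar R_T$ in place of $K_T,R_T$.\footnote{Okoroafor et al.\ group predictions into bins of width $\varepsilon=1/m$. Their recalibration vector has one bin centered at each point of $G$, so for predictions in $G$ the binned error is $K_T$.}
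\end{definition}

The function $g(p)=S(p,1)-S(p,0)$ is $2L$-Lipschitz, and
\begin{equation}\label{eq:affine}
S(p,y)=S(p,x)+(y-x)\,g(p)\qquad\text{for all }p,x,y\in[0,1].
\end{equation}

\begin{lemma}\label{lem:quad}
For all $p,q,x\in[0,1]$ we have $S(p,x)-S(q,x)\le 2L(p-x)^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:affine},
\begin{equation}\label{eq:sym}
\bigl[S(p,x)-S(x,x)\bigr]+\bigl[S(x,p)-S(p,p)\bigr]
=(x-p)\bigl(g(p)-g(x)\bigr)\le 2L(p-x)^2 .
\end{equation}
By properness, the first bracket is at least $S(p,x)-S(q,x)$ and the second is nonnegative.
\end{proof}

\subsection{Defensive Forecasting on a Grid}

\begin{lemma}\label{lem:sign}
Given $u:G\to\R$, one can find, with $O(\log m)$ steps and evaluations of $u$, a distribution $w$ on at most two adjacent points of $G$ whose mean $\mu$ satisfies
\[
(y-\mu)\langle w,u\rangle\le0\qquad\text{for all }y\in[0,1].
\]
\end{lemma}

\begin{proof}
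If $u(0)\le0$, take the point mass at $0$. Failing that, if $u(1)\ge0$, take the point mass at $1$. Otherwise bisect the grid, keeping $u$ positive at the left end and nonpositive at the right end. This yields adjacent points with $u(p)>0\ge u(p')$. Give $p'$ weight $u(p)/(u(p)-u(p'))$ and $p$ the rest, so that $\langle w,u\rangle=0$.
\end{proof}

Any distribution on two adjacent points, with weights $\theta$ and $1-\theta$, satisfies
\begin{equation}\label{eq:moments}
\E_{p\sim w}|p-\mu|=\frac{2\theta(1-\theta)}{m}\le\frac1{2m},
\qquad
\E_{p\sim w}(p-\mu)^2=\frac{\theta(1-\theta)}{m^2}\le\frac1{4m^2}.
\end{equation}

\section{Recalibration via Defensive Forecasting}

\subsection{Algorithm}

The algorithm keeps weighted sums of the residuals $y_t-\mu_t$, where $\mu_t$ is the mean of $w_t$. For calibration it keeps a vector $a\in\R^{m+1}$, with one sum for each grid point. For regret it keeps one more sum $b$, weighted by means of the function
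\[
d_t(p)=\frac{g(p)-g(q_t)}{2L}\in[-1,1].
\]

\begin{algorithm}[H]
\caption{Defensive recalibration}\label{alg:main}
\begin{algorithmic}
\STATE Start with $a_0=0\in\R^{m+1}$ and $b_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Receive $q_t$. Apply Lemma~\ref{lem:sign} to $u_t=a_{t-1}+b_{t-1}d_t$ to get $w_t$, with mean $\mu_t$.
\STATE Predict $p_t\sim w_t$ and receive $y_t$.
\STATE With $s_t=\langle w_t,d_t\rangle$, set $(a_t,b_t)=(a_{t-1},b_{t-1})+(y_t-\mu_t)\,(w_t,s_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Recalibration}\label{sec:proof}

\begin{theorem}\label{thm:main}
For every $m\ge1$, Algorithm~\ref{alg:main} takes $O(\log m)$ time per round. For every $T$ and every sequence of oracle predictions and outcomes,
\begin{equation}\label{eq:main}
\bar K_T\le\frac1{2m}+\sqrt{\frac{2(m+1)}T},
\qquad
\bar R_T\le\frac{L}{2m^2}+2L\sqrt{\frac2T}.
\end{equation}
In particular, its mixed $(\ell_1,\frac1m,\frac{4L}{m^2})$-recalibration rate is $O(\sqrt{m/T})$.
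\end{theorem}

\begin{proof}
Each value of $u_t$ is computed on demand in constant time, and an update changes only $b$ and at most two entries of $a$. This gives the running time.

In round $t$ the quantity $\|a\|_2^2+b^2$ changes by
\[
2(y_t-\mu_t)\langle w_t,u_t\rangle+(y_t-\mu_t)^2\bigl(\|w_t\|_2^2+s_t^2\bigr).
\]
The first term is nonpositive by Lemma~\ref{lem:sign}, and the second is at most $2$. Hence $\|a_T\|_2^2+b_T^2\le2T$.

\emph{Calibration.} We have $\sum_t c_t(p)=a_T(p)+\sum_t w_t(p)(\mu_t-p)$. By \eqref{eq:moments} and Cauchy--Schwarz,
\[
T\bar K_T\le\|a_T\|_1+\frac T{2m}\le\sqrt{2(m+1)T}+\frac T{2m}.
\]

\emph{Regret.} By \eqref{eq:affine}, Lemma~\ref{lem:quad} and \eqref{eq:moments},
\begin{equation}\label{eq:step}
r_t=\E_{p\sim w_t}\bigl[S(p,\mu_t)-S(q_t,\mu_t)\bigr]+2L(y_t-\mu_t)s_t
\le\frac L{2m^2}+2L(y_t-\mu_t)s_t .
\end{equation}
The last terms sum to $2Lb_T\le2L\sqrt{2T}$.
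\end{proof}

The proof applies equally to outcomes $y_t\in[0,1]$. So \eqref{eq:main} also shows that the set
$\{(c,r):\|c\|_1\le1/m,\ r\le4L/m^2\}$
is approachable, which is the theorem of \citet[Section~3.2]{OKS}.

\subsection{Sampled Predictions}

\begin{corollary}\label{cor:sample}
Every forecaster on $G$ satisfies
\[
\E|K_T-\bar K_T|\le\sqrt{\frac{m+1}T},
\qquad
\E|R_T-\bar R_T|\le\frac L{\sqrt T},
\qquad
\E R_T=\E\bar R_T .
\]
Hence the expected $(\ell_1,\frac1m,\frac{4L}{m^2})$-recalibration rate of Algorithm~\ref{alg:main} is $O(\sqrt{m/T})$.
\end{corollary}

\begin{proof}
Given the earlier rounds and $q_t,w_t,y_t$, the pair $(\hat c_t,\hat r_t)$ has mean $(c_t,r_t)$. Also $\|\hat c_t\|_2\le1$ and $|\hat r_t|\le L$. Martingale differences are orthogonal, so
\[
\E\Bigl\|\sum_t(\hat c_t-c_t)\Bigr\|_2^2\le T,
\qquad
\E\Bigl(\sum_t(\hat r_t-r_t)\Bigr)^2\le L^2T .
\]
Cauchy--Schwarz gives the two inequalities. Finally, the rate exceeds the mixed rate by at most $|K_T-\bar K_T|+|R_T-\bar R_T|$.
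\end{proof}

Appendix~\ref{app:hp} gives the high-probability and almost sure versions.

\section{Convergence Rates}

\citet[Section~4]{OKS} obtain regret $O(T^{-x})$ with calibration error $O(T^{2x-1})$ for each $x\in[\frac13,\frac25]$, using a grid that depends on $x$. With Theorem~\ref{thm:main}, one grid serves the whole range.

\begin{theorem}\label{thm:rates}
With $m=\lceil T^{1/3}\rceil$, Algorithm~\ref{alg:main} has $\E K_T=O(T^{-1/3})$ and $\E R_T\le O(T^{-1/2})$. In particular, $\E K_T=O(T^{2x-1})$ and $\E R_T\le O(T^{-x})$ for all $x\in[\frac13,\frac25]$.
\end{theorem}

\begin{proof}
Substitute $m$ into \eqref{eq:main} and Corollary~\ref{cor:sample}. For the stated $x$ we have $2x-1\ge-\frac13$ and $x\le\frac12$.
\end{proof}

The regret improves further if $b$ is updated multiplicatively.

\begin{theorem}\label{thm:opt}
In Algorithm~\ref{alg:main}, take $b_0=\frac18$ and replace the update of $b$ by
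$b_t=b_{t-1}\bigl(1+\tfrac14(y_t-\mu_t)s_t\bigr)$.
Then the running time and the bound on $\bar K_T$ in Theorem~\ref{thm:main} still hold, and
\[
\bar R_T\le\frac L{2m^2}+\frac{8L\ln(T+1)}T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. With $m=\lceil T^{1/3}\rceil$, Corollary~\ref{cor:sample} now gives $\E K_T=O(T^{-1/3})$ and $\E R_T\le O(T^{-2/3})$. These rates are due to \citet{HTY}, who also prove that they are jointly optimal for the squared loss.

\appendix
\section{Appendix}

Nothing in this appendix is needed for Theorem~\ref{thm:main}, Corollary~\ref{cor:sample} or Theorem~\ref{thm:rates}.

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
The new update takes constant time. Write $z_t=(y_t-\mu_t)s_t$. Since $|z_t|\le|s_t|\le1$, every $b_t$ is positive. The quantity $\|a\|_2^2+8b$ starts at $1$, and in round $t$ it changes by
\[
2(y_t-\mu_t)\langle w_t,u_t\rangle+(y_t-\mu_t)^2\|w_t\|_2^2\le1 .
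\]
So $\|a_T\|_2^2\le T+1\le2T$, and the bound on $\bar K_T$ follows as before. Moreover,
\begin{equation}\label{eq:wealth}
\sum_{t\le T}\ln(1+z_t/4)=\ln(8b_T)\le\ln(T+1).
\end{equation}

For the regret we repeat \eqref{eq:step}, centered at $x=\mu_t+s_t/2$ instead of $\mu_t$. We first check that $x\in[0,1]$. The left side of \eqref{eq:sym} is nonnegative, so $g$ is nonincreasing. As $g$ is also $2L$-Lipschitz, the point $p+d_t(p)/2$ lies between $p$ and $q_t$. Now $x$ is the average of these points under $w_t$, so it lies in $[0,1]$.

By \eqref{eq:affine}, Lemma~\ref{lem:quad} and \eqref{eq:moments},
\[
\frac{r_t}{2L}
\le\E_{p\sim w_t}(p-x)^2+(y_t-x)s_t
\le\frac1{4m^2}+\frac{s_t^2}4+z_t-\frac{s_t^2}2
\le\frac1{4m^2}+z_t-\frac{z_t^2}4 .
\]
Since $\xi-\xi^2\le\ln(1+\xi)$ for $|\xi|\le\frac14$, we have $z_t-z_t^2/4\le4\ln(1+z_t/4)$. Summing over $t$ and using \eqref{eq:wealth} finishes the proof.
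\end{proof}

The gain of $s_t^2/4$ from moving the center is a form of co-coercivity, which \citet{HTY} use in their $\ell_2$ argument.

\subsection{Recovering the Halfspace Oracle}\label{app:halfspace}

The geometric lemma of \citet{OKS} asks for the following. Given $\alpha\in\R^{m+1}$ with $\|\alpha\|_\infty\le1$ and $\beta\ge0$, find $w_t$ such that $\langle\alpha,c_t\rangle+\beta r_t\le\frac1m+\frac{4\beta L}{m^2}$ for both outcomes. Apply Lemma~\ref{lem:sign} to $u=\alpha+2L\beta d_t$. Inequalities \eqref{eq:moments} and \eqref{eq:step} hold for any distribution on two adjacent points, so
\[
\langle\alpha,c_t\rangle+\beta r_t
\le(y_t-\mu_t)\langle w_t,u\rangle+\frac1{2m}+\frac{\beta L}{2m^2}
\le\frac1{2m}+\frac{\beta L}{2m^2}.
\]

\subsection{High-Probability Bounds}\label{app:hp}

The Azuma--Hoeffding inequality states that martingale differences with $|X_t|\le2$ satisfy
$\Pr[\frac1T\sum_{t\le T}X_t\ge\lambda]\le e^{-T\lambda^2/8}$ for $\lambda>0$.
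Apply it to $(\hat r_t-r_t)/L$, and to $\langle\sigma,\hat c_t-c_t\rangle$ for each of the $2^{m+1}$ sign vectors $\sigma$. For $\gamma\in(0,1)$, a union bound shows that with probability at least $1-\gamma$,
\[
K_T\le\bar K_T+\lambda
\quad\text{and}\quad
R_T\le\bar R_T+L\lambda,
\qquad\text{where }\lambda=\sqrt{\frac{8\,(m+2+\ln(1/\gamma))}T}.
\]
On this event the recalibration rate of Algorithm~\ref{alg:main} is $O\bigl(\sqrt{(m+\ln(1/\gamma))/T}\bigr)$. For fixed $m$, taking $\gamma=T^{-2}$ and applying the Borel--Cantelli lemma shows that the rate tends to zero almost surely.

\end{document}
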